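# Equilibria without Contraction: Globally Convergent Forward Passes for Distributional Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Distributional Deep Equilibrium Model (DDEQ) computes its output by gradient descent on a discrepancy between a latent measure and its image under a network. No discrepancy was known to lead this descent to an equilibrium when the weights are unrestricted. We construct one. It agrees with the squared Wasserstein distance up to a factor arbitrarily close to one, and its Wasserstein gradient flow converges to the set of equilibria of every Lipschitz push-forward network, from every initialization, at a dimension-free rate. For finite point clouds, we give a matching loss that achieves the same under plain gradient descent for smooth networks, at the unavoidable price of one unmatched particle. We prove that its worst-case convergence time is optimal among all comparable losses, up to factors polynomial in the number of particles. In contrast, the standard kernel discrepancies can trap the forward pass, however many particles are used.

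## 1 INTRODUCTION

A Deep Equilibrium Model (DEQ) defines its output as a fixed point of a network (Bai et al., 2019). Guarantees that the forward pass finds this point rest on contraction, monotonicity or similar constraints. Some constraint is needed for efficiency: approximating a fixed point of a general Lipschitz map takes a number of evaluations exponential in the dimension (Hirsch et al., 1989).

Geuter et al. (2025) replace the latent vector by a probability measure. Their forward pass is Wasserstein gradient descent on
$$\mathcal G(\mu)=\mathrm D\big(\mu,F(\mu)\big),\tag{1}$$
where $F$ is the network and $\mathrm D$ is a squared maximum mean discrepancy (MMD). They expect only local minimizers from this procedure. Their analysis of training obtains convergence of the forward pass from assumptions, including a Polyak–Łojasiewicz (PL) inequality, and they leave the search for suitable divergences open. The underlying question is whether any discrepancy, fixed in advance, makes the forward pass converge whatever the weights are.

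We answer this question positively for push-forward networks $F(\mu)=T_\#\mu$, the class for which Geuter et al. derive their gradient. The map $T$ may be expanding, non-invertible or chaotic. Theorem 2 covers point clouds and Theorem 4 covers arbitrary measures. Both rest on global Łojasiewicz-type inequalities whose constants do not involve the dimension.

The mechanism is combinatorial. A matching between particles and images makes each matched particle the child of the particle whose image it receives. The resulting graph consists of paths and cycles. An error on a path can be reduced by moving a particle together with its descendants, whereas an error on a cycle may be a trap. A discrepancy sees only two unordered sets, so it cannot tell which case occurs. We design it so that any error produces a force on some path.

We also determine the limits of this approach. The usual MMDs fail (Proposition 6), and the convergence time of our point cloud loss is essentially optimal (Theorem 8). Once latent particles attend to each other, Lipschitz constant one becomes a threshold that no continuous divergence can cross (Proposition 5).

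## 2 RELATED WORK

**Deep Equilibrium Models.** Convergence is known under monotonicity (Winston and Kolter, 2020), norm conditions (El Ghaoui et al., 2021), and positivity with concavity (Gabor et al., 2024). Diakonikolas (2025) extends efficient fixed-point computation to maps with controlled expansion, with Lipschitz constants up to about $1.4$. We allow every Lipschitz constant, and seek distributional equilibria.

**Wasserstein Gradient Flows.** MMD flows toward a fixed target were studied by Arbel et al. (2019). Recent work treats Coulomb, Sobolev and energy kernels (Boufadène and Vialard, 2023; Chizat et al., 2026; Rosenzweig et al., 2026). These results do not cover (1), whose target moves with $\mu$. Vandecasteele et al. (2026) compute steady states numerically from a Wasserstein residual of this form.

**Invariant Measures and Trajectory Losses.** Averaging an orbit of $T$ gives an almost invariant measure (Kryloff and Bogoliouboff, 1937), a fact used algorithmically by Zhang et al. (2024). Producing some approximate equilibrium is therefore easy. Our subject is descent on a residual from a prescribed initialization, which is how a DDEQ defines its output. The closest results concern the loss $\sum_i|z_{i+1}-T(z_i)|^2$ on an ordered trajectory (Ridout and Judd, 2002), whose PL constant Gonzalez et al. (2025) relate to the Lyapunov exponent. We borrow from this setting the propagation of a correction along a chain. There the order is given, so cycles never arise.

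**Partial Transport.** Our losses modify partial and trimmed transport (Caffarelli and McCann, 2010; Figalli, 2010; Álvarez-Esteban et al., 2011). Removing bad local minima by a small change of the objective is also the theme of Liang et al. (2018), who use an auxiliary neuron in supervised learning.

## 3 CONVERGENT DDEQs

**Notation.** Let $\Omega\subset\mathbb R^p$ be compact and convex with diameter at most $1$, and let $\Pi$ be the projection onto it. The probability measures $\mathcal P(\Omega)$ carry the Wasserstein distance $W_2$. Point clouds $\mathbf Z=(z_1,\dots,z_N)\in\Omega^N$ carry the Frobenius norm $\|\cdot\|$, and $\mu_{\mathbf Z}$ is the empirical measure of $\mathbf Z$. Maps on $\Omega$ act on clouds particle by particle. We fix $\kappa\in(0,\frac12]$. Appendix A collects standard facts, and Appendix B contains the proofs.

### 3.1 The Forward Pass

Fix the weights and the input of a network that processes each latent particle separately. Cross-attention from the latent to the input is allowed, as is self-attention within the input. A final layer normalization bounds the range, so after rescaling the network is an $L$-Lipschitz map $T:\Omega\to\Omega$ for some $L>0$. An *equilibrium* is a measure with $T_\#\mu=\mu$. In the ablation of Geuter et al. (2025), this architecture is within $1.5$ accuracy points of their full model.

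For an objective $\mathcal G$ on a metric space $(\mathcal X,\mathsf d)$, the *slope* and the *implicit scheme* are
$$|\partial\mathcal G|(x)=\limsup_{x'\to x}\frac{(\mathcal G(x)-\mathcal G(x'))_+}{\mathsf d(x,x')},\qquad x^{k+1}\in\operatorname*{arg\,min}_x\ \mathcal G(x)+\frac{\mathsf d(x,x^k)^2}{2\eta}.$$
A *gradient flow* is a pointwise limit of the curves $t\mapsto x^{\lceil t/\eta\rceil}$ along a sequence $\eta\to0$. These notions need no smoothness, so they apply to ReLU networks.

### 3.2 Point Clouds

**Definition 1.** Let $1\le m<N$. For $\mathbf Z,\mathbf Y\in\Omega^N$, set
$$Q(\mathbf Z,\mathbf Y)=\sum_{i>m}|z_i-y_i|^2,\qquad C(\mathbf Z,\mathbf Y)=Q(\mathbf Z,\mathbf Y)-\kappa\Big(1-\frac1{2m}\sum_{a\le m}|z_a-y_N|\Big)|z_N-y_N|^2 .$$
The *partial matching cost* and the *discounted matching loss* are
$$\mathrm P_m(\mathbf Z,\mathbf Y)=\min_{\sigma,\tau}Q(\sigma\mathbf Z,\tau\mathbf Y),\qquad \mathrm D_m(\mathbf Z,\mathbf Y)=\min_{\sigma,\tau}C(\sigma\mathbf Z,\tau\mathbf Y),$$
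where $\sigma$ and $\tau$ range over all permutations of $N$ points.

Thus $m$ *spare* particles and $m$ images remain unmatched. One *marked* pair receives a discount, which grows as the spares approach its image. We have
$$(1-\kappa)\mathrm P_m\le \mathrm D_m\le \mathrm P_m,\qquad W_2^2(\mu_{\mathbf Z},\mu_{\mathbf Y})\le\frac{\mathrm P_m(\mathbf Z,\mathbf Y)+m}{N}.$$
In particular, $\mathrm D_m$ vanishes exactly when the clouds have $N-m$ points in common, counted with multiplicity. For each of the $N^2$ choices of the marked pair, the remaining minimization is a linear assignment problem.

**Algorithm 1 (Forward Pass).** Given $\mathbf Z^0\in\Omega^N$ and $\eta>0$, repeat for $k=0,1,\dots$:

1. Find $\sigma,\tau$ attaining $\mathrm D_m(\mathbf Z^k,T(\mathbf Z^k))$, and let $J(\mathbf Z)=C(\sigma\mathbf Z,\tau T(\mathbf Z))$.
2. If $J(\mathbf Z^k)=0$, keep $\mathbf Z^{k+1}=\mathbf Z^k$. Otherwise set $\mathbf Z^{k+1}=\Pi\big(\mathbf Z^k-\eta\nabla J(\mathbf Z^k)\big)$.

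Ties may be broken arbitrarily. The proof of the next theorem shows that the gradient exists whenever $T$ is differentiable.

**Theorem 2.** *Let $T:\Omega\to\Omega$ be $L$-Lipschitz and $\mathcal G(\mathbf Z)=\mathrm D_m(\mathbf Z,T(\mathbf Z))$. Put*
$$\ell=\Big\lfloor\frac{N-1}{m}\Big\rfloor,\qquad \Lambda^2=\sum_{j=0}^{\ell-1}L^{2j},\qquad B=\frac{4mN\Lambda}{\kappa}.$$
*Then $\mathcal G\le B\,|\partial\mathcal G|$ everywhere on $\Omega^N$. From every initialization, the bound*
$$\mathcal G(\mathbf Z^k)\le\frac{4B^2}{\eta k}\qquad(k\ge1)$$
*holds for*

*(i) the implicit scheme with $\eta\le1$;*

*(ii) Algorithm 1 with $\eta\le\big(4(1+L)^2+4M\big)^{-1}$, if $T$ has an $M$-Lipschitz Jacobian.*

*Every gradient flow satisfies $\mathcal G(\mathbf Z_t)\le4B^2/t$.*

For $m=1$, every limit point of the forward pass therefore agrees with its image except for at most one particle. For fixed $\kappa$, the constant $B$ is polynomial in $N$ when $L\le1$. It is also polynomial for any fixed $L$ when $m\ge N/\log N$.

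### 3.3 General Measures

When mass can be split, no tolerance is needed. We trim a fraction of the target and, as in the Lévy–Prokhorov metric, tie this fraction to the value of the divergence.

**Definition 3.** The *self-trimmed divergence* $\mathrm D(\mu,\nu)$ is the smallest $d\in[0,1]$ for which there is a nonnegative measure $\gamma$ on $\Omega^2$, with marginals $\gamma_1,\gamma_2$, such that
$$\gamma_1=(1-\kappa d)\,\mu,\qquad \gamma_2\le\nu,\qquad \int|x-y|^2\,\mathrm d\gamma\le d.\tag{2}$$

For discrete measures, this is a single linear program in $(d,\gamma)$.

**Theorem 4.** *The divergence $\mathrm D$ is Lipschitz for $W_2$, and*
$$\mathrm D\le W_2^2\le(1+\kappa)\,\mathrm D .$$
*Let $T:\Omega\to\Omega$ be $L$-Lipschitz and $\mathcal G(\mu)=\mathrm D(\mu,T_\#\mu)$. For $\varepsilon\in(0,1]$, put*
$$n_\varepsilon=\Big\lfloor\frac{\log(2/\varepsilon)}{\kappa\varepsilon}\Big\rfloor,\qquad A_\varepsilon=\sum_{j=0}^{n_\varepsilon-1}L^j .$$
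*Then $\mathcal G(\mu)\le3A_\varepsilon|\partial\mathcal G|(\mu)$ whenever $\mathcal G(\mu)\ge\varepsilon$, so every measure of zero slope is an equilibrium. Every Wasserstein gradient flow satisfies*
$$\mathcal G(\mu_t)\le\max\Big\{\varepsilon,\frac{18A_\varepsilon^2}{t}\Big\}\qquad\text{for all }t>0,\ \varepsilon\in(0,1].$$
*The same bound, with $t=\eta k$, holds for the implicit scheme with $\eta\le1$.*

Hence $W_2(\mu_t,T_\#\mu_t)\to0$, and by compactness $\mu_t$ approaches the set of equilibria. Optimizing $\varepsilon$ gives $\mathcal G(\mu_t)=O(t^{-1/3})$ up to logarithms for $L=1$, and $O(\log\log t/\log t)$ for $L>1$. The constants depend only on $L$ and $\kappa$.

### 3.4 Self-Attention

If latent particles interact, $F$ is a general map on measures. Our divergence still works for contractions, and no divergence works for all networks with a given Lipschitz constant above one. Call $\mathrm D'$ a *continuous divergence* if it is continuous, nonnegative, and zero exactly on the diagonal.

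**Proposition 5.** *(i) Let $F:\mathcal P(\Omega)\to\mathcal P(\Omega)$ be $L$-Lipschitz for $W_2$, with $L<\sqrt{1-\kappa}$. Then $\mathcal G(\mu)=\mathrm D(\mu,F(\mu))$ satisfies the PL inequality*
$$|\partial\mathcal G|^2\ge(\sqrt{1-\kappa}-L)^2\,\mathcal G .$$
*(ii) Let $\mathrm D'$ be a continuous divergence on $\mathcal P([0,1])$ and let $L>1$. There is an $L$-Lipschitz polynomial $G:[0,1]\to[0,1]$ such that, for $F(\mu)=\delta_{G(\int x\,\mathrm d\mu)}$, the objective $\mathrm D'(\mu,F(\mu))$ has a local minimum of positive value.*

The network in (ii) is one uniform attention head followed by a particle-wise map.

## 4 LOWER BOUNDS

### 4.1 Standard Discrepancies

In the next two examples we drop the normalization of the diameter. First, the perturbation in Theorem 4 cannot be omitted. Suppose $T(x)=x+(1+|x|^2)e_1$ near $0$. Comparing means gives $W_2(\mu,T_\#\mu)\ge1+\int|x|^2\mathrm d\mu$ for measures supported near $0$, with equality at $\delta_0$. So the cloud at the origin is a strict spurious local minimum of the $W_2$ residual, for every $N$.

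For the objective $\frac12\mathrm{MMD}^2(\mu,T_\#\mu)$ with kernel $k$, Geuter et al. (2025) derive the update
$$\mu\mapsto(\mathrm{Id}-\eta\,\xi_\mu)_\#\mu,\qquad \xi_\mu=\nabla f_\mu-(DT)^{\top}(\nabla f_\mu)\circ T,\qquad f_\mu=\int k(\cdot,y)\,\mathrm d(\mu-T_\#\mu)(y).\tag{3}$$
Consider $k(x,y)=-\varphi(|x-y|)$ with $\varphi\in C^1([0,\infty))$ and $\varphi'>0$ on $(0,\infty)$. This includes their Riesz kernel and the Gaussian and Laplace kernels. At $x=y$, the kernel gradient may be given any value of norm at most $\varphi'(0)$.

**Proposition 6.** *For each such kernel and each $p\ge2$, there are a smooth compactly supported $T:\mathbb R^p\to\mathbb R^p$, disjoint closed balls $U_1,\dots,U_n$ with union $U$, and $\eta_0>0$, such that $\operatorname{dist}(U,T(U))\ge\frac12$ and the set*
$$\mathcal K=\{\mu:\ \mu(U)=1,\ \mu(U_i)\le2/n\text{ for all }i\}$$
*is invariant under (3) for every $\eta\le\eta_0$.*

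The trap $\mathcal K$ contains smooth densities, and an open set of $N$-point clouds for every $N\ge n$. On clouds of a fixed size, every exact divergence fails, which explains the condition $m\ge1$ in Theorem 2.

**Proposition 7.** *Let $\mathrm D'$ be a continuous divergence on $\mathcal P([0,1])$, $N\ge1$ and $L>1$. For some $L$-Lipschitz polynomial $T:[0,1]\to[0,1]$, the objective $\mathbf Z\mapsto\mathrm D'(\mu_{\mathbf Z},T_\#\mu_{\mathbf Z})$ has a local minimum of positive value on $[0,1]^N$.*

### 4.2 Optimality of the Rate

The constant in Theorem 2 is exponential in $\ell$ when $L>1$. This is forced by the geometry of the set of approximate equilibria. Write $R(\mathbf Z)=\mathrm P_m(\mathbf Z,T(\mathbf Z))$ and $\omega=1/(200N^2)$.

**Theorem 8.** *Let $\Omega$ be a planar disc of diameter $1$, let $L\ge2$ be an integer, and suppose $\ell\ge2$. For every $\varepsilon\in(0,\omega^2]$, there are an $L$-Lipschitz $T:\Omega\to\Omega$ and a cloud $\mathbf Z^0$ with $R(\mathbf Z^0)=\varepsilon$ such that every continuous path in $\{R\le\omega^2\}$ from $\mathbf Z^0$ to $\{R<\varepsilon\}$ has length at least $L^{\ell-1}/(28N)$.*

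**Corollary 9.** *In this setting, let $\mathcal G'$ be any continuous objective with $R/K\le\mathcal G'\le R$, where $K\varepsilon\le\omega^2$. Every gradient flow of $\mathcal G'$ started at $\mathbf Z^0$ satisfies*
$$R(\mathbf Z_t)\ge\varepsilon\qquad\text{for all }\ t<\frac{L^{2\ell-2}}{1568\,N^2\,\varepsilon}.$$

For comparison, Theorem 2 gives $R(\mathbf Z_t)<\varepsilon$ once $t\ge171\,(mN/\kappa)^2L^{2\ell-2}/\varepsilon$. For fixed $\kappa$, the two bounds match up to a polynomial in $N$. The factor $1/\varepsilon$ also shows that no such loss satisfies a PL inequality uniformly over $L$-Lipschitz networks, since that would give exponential decay.

## 5 CONCLUSION

A suitable discrepancy makes the forward pass of a push-forward DDEQ converge globally, with no constraint on the weights and no dependence on the latent dimension. For point clouds, we determined the worst-case cost of this guarantee up to polynomial factors. Our results concern the forward pass only, and give convergence to a set of solutions. It remains open whether the flow selects a single equilibrium, whether the rate in Theorem 4 is optimal, and how the new losses perform in training.

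# Supplementary Materials

## A BACKGROUND

Let $\mathcal G\ge0$ be continuous on a compact metric space. Gradient flows exist from every initial point and are continuous (Ambrosio et al., 2008, Proposition 2.2.3). The implicit scheme satisfies
$$\mathcal G(x^{k+1})+\frac{\mathsf d(x^{k+1},x^k)^2}{2\eta}\le\mathcal G(x^k).$$
Summing, applying Cauchy–Schwarz and passing to the limit shows that every gradient flow obeys
$$\mathcal G(x_t)\le\mathcal G(x_0),\qquad \operatorname{length}(x|_{[0,t]})\le\sqrt{2t\,\mathcal G(x_0)}.\tag{4}$$
Minimality also gives $|\partial\mathcal G|(x^{k+1})\le\mathsf d(x^{k+1},x^k)/\eta$. A PL inequality $|\partial\mathcal G|^2\ge c\,\mathcal G$ therefore implies $\mathcal G(x_t)\le e^{-ct/2}\mathcal G(x_0)$.

**Lemma A.1.** *Let $c>0$ and $\varepsilon\ge0$. If $g_k\ge0$ is nonincreasing and $g_{k+1}\le g_k-cg_k^2$ whenever $g_k>\varepsilon$, then $g_k\le\max\{\varepsilon,1/(ck)\}$ for $k\ge1$.*

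*Proof.* If $g_k>\varepsilon$, then $1/g_{j+1}-1/g_j\ge cg_j/g_{j+1}\ge c$ for all $j<k$. Sum over $j$. ∎

We also use the theorem of Kirszbraun (1934): an $L$-Lipschitz map from a subset of $\mathbb R^p$ to $\mathbb R^p$ has an $L$-Lipschitz extension to $\mathbb R^p$.

## B PROOFS

### B.1 Convergence for Point Clouds

*Proof of Theorem 2.* Fix $\mathbf Z$ with $\mathcal G(\mathbf Z)>0$. Relabel particles and images according to an optimal pair of permutations. Then $y_{\pi(i)}=T(z_i)$ for some permutation $\pi$. For any cloud $\mathbf Z'$, define $\mathbf Y'$ by $y'_{\pi(i)}=T(z_i')$ and put $J(\mathbf Z')=C(\mathbf Z',\mathbf Y')$. Thus $\mathcal G\le J$, with equality at $\mathbf Z$. Writing $u=z_N-y_N$, $v_a=z_a-y_N$ and $\lambda=\kappa/(2m)$, we have
$$J(\mathbf Z)=\sum_{m<i<N}|z_i-y_i|^2+\Big(1-\kappa+\lambda\sum_{a\le m}|v_a|\Big)|u|^2.\tag{5}$$

**Step 1: consequences of optimality.** We claim that
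$$\mathcal G(\mathbf Z)\le2N|u|^2,\qquad 0<|u|\le|v_a|\quad(a\le m).\tag{6}$$
Marking another matched pair $i$ leaves $Q$ unchanged and earns a discount of at least $\frac\kappa2|z_i-y_i|^2$. The optimal discount is at most $\kappa|u|^2$. Hence $|z_i-y_i|^2\le2|u|^2$, which gives the first inequality and $u\ne0$.

Next, exchange $z_a$ and $z_N$. With $b=1-\kappa+\lambda\sum_{a'\ne a}|v_{a'}|>0$, optimality gives
$$(b+\lambda|v_a|)\,|u|^2\le(b+\lambda|u|)\,|v_a|^2 .$$
Since $t\mapsto t^2/(b+\lambda t)$ is strictly increasing on $[0,\infty)$, it follows that $|u|\le|v_a|$.

**Step 2: a short path.** Draw an edge $i\to\pi(i)$ whenever $\pi(i)>m$. Each index $j>m$ has exactly one incoming edge, the spares have none, and each index has at most one outgoing edge. The graph is therefore a disjoint union of cycles and of $m$ paths. Each path starts at a spare and ends at a particle whose image is unmatched.

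If $N$ lies on one of these paths, delete the part of that path before $N$. The $m$ paths now miss either $N$ or a spare, so together they contain at most $N-1$ indices. One of them, say $i_0\to\dots\to i_{n-1}$, has $n\le\ell$. By construction, $i_0$ is a spare or equals $N$, and $m<i_j<N$ for $j\ge1$.

**Step 3: descent.** For $0\le s\le|u|$, define $\mathbf Z^s$ as follows. Move $z_{i_0}$ a distance $s$ toward $y_N$, which is possible by (6). Then set
$$z^s_{i_j}=\Pi\Big(z_{i_j}+T(z^s_{i_{j-1}})-T(z_{i_{j-1}})\Big),\qquad 1\le j<n,$$
and keep all other particles fixed. As $\Pi$ is $1$-Lipschitz and fixes $\Omega$, induction gives
$$|z^s_{i_j}-z_{i_j}|\le L^js,\qquad |z^s_{i_j}-T(z^s_{i_{j-1}})|\le|z_{i_j}-y_{i_j}| .$$
The only images that can move are $y_{i_1},\dots,y_{i_{n-1}}$ and one unmatched image. So $y_N$ stays fixed, and the first sum in (5) does not increase.

If $i_0$ is a spare, the last term of (5) decreases by $\lambda|u|^2s$. If $i_0=N$, it decreases by at least $\frac12(2|u|s-s^2)\ge\frac12|u|s\ge\lambda|u|^2s$. In both cases,
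$$J(\mathbf Z^s)\le \mathcal G(\mathbf Z)-\lambda|u|^2s,\qquad\|\mathbf Z^s-\mathbf Z\|\le\Lambda s.\tag{7}$$
Letting $s\to0$ and using (6) yields $|\partial\mathcal G|(\mathbf Z)\ge\lambda|u|^2/\Lambda\ge\mathcal G(\mathbf Z)/B$.

**Step 4: a Taylor bound in case (ii).** By (6), all $v_a$ are nonzero, so $J$ is differentiable at $\mathbf Z$. Let $\mathbf Z'\in\Omega^N$ and $h=\|\mathbf Z'-\mathbf Z\|$. The vector $(z_i-y_i)_{i>m}$ and each $v_a$ change by at most $(1+L)h$. Each image $T(z_i')$ differs from its linearization by at most $\frac M2|z_i'-z_i|^2$. Hence the quadratic terms of (5) have a total first-order Taylor remainder of at most $((1+L)^2+M)h^2$ in absolute value.

For the function $(u,v)\mapsto|u|^2|v|$, with $u'=u+\Delta u$ and $v'=v+\Delta v$, the remainder is
$$|u|^2\Big(|v'|-|v|-\frac{\langle v,\Delta v\rangle}{|v|}\Big)+2\langle u,\Delta u\rangle\big(|v'|-|v|\big)+|\Delta u|^2|v'| .$$
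The first bracket lies between $0$ and $|\Delta v|^2/(2|v|)$. Since $|u|\le|v|\le1$ and $|v'|\le1$, this remainder is at most $\frac72(1+L)^2h^2$ in absolute value. Linearizing $y_N$ adds at most $\frac32Mh^2$. These terms have total weight $m\lambda\le\frac14$ in (5), so
$$\big|J(\mathbf Z')-J(\mathbf Z)-\langle\nabla J(\mathbf Z),\mathbf Z'-\mathbf Z\rangle\big|\le2\big((1+L)^2+M\big)h^2\le\frac{h^2}{2\eta}.\tag{8}$$

**Step 5: rates.** Let $\mathbf Z^+$ be the iterate following $\mathbf Z$. For both schemes,
$$\mathcal G(\mathbf Z^+)\le J(\mathbf Z')+\|\mathbf Z'-\mathbf Z\|^2/\eta\qquad\text{for all }\mathbf Z'\in\Omega^N.\tag{9}$$
For the implicit scheme, this follows from $\mathcal G\le J$. In Algorithm 1, $\mathbf Z^+$ minimizes
$$q(\mathbf Z')=J(\mathbf Z)+\langle\nabla J(\mathbf Z),\mathbf Z'-\mathbf Z\rangle+\|\mathbf Z'-\mathbf Z\|^2/(2\eta)$$
over $\Omega^N$. By (8), $\mathcal G\le J\le q\le J+\|\cdot-\mathbf Z\|^2/\eta$, which gives (9).

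Take $\mathbf Z'=\mathbf Z^s$ with $s=\eta\lambda|u|^2/(2\Lambda^2)\le|u|$. Then (6), (7) and (9) give
$$\mathcal G(\mathbf Z^+)\le\mathcal G(\mathbf Z)-\frac{\eta\lambda^2|u|^4}{4\Lambda^2}\le\mathcal G(\mathbf Z)-\frac{\eta}{4B^2}\,\mathcal G(\mathbf Z)^2 .$$
Both schemes are stationary at zeros of $\mathcal G$, so Lemma A.1 gives the discrete bound. It passes to gradient flows by continuity of $\mathcal G$. ∎

### B.2 Convergence for General Measures

We call $\int|x-y|^2\mathrm d\gamma$ the cost of $\gamma$. The constraints (2) hold for $d=W_2^2(\mu,\nu)$ and a rescaled optimal coupling. They are closed under weak convergence, so the minimum in Definition 3 is attained and $\mathrm D\le W_2^2$.

**Lemma B.1.** *Let $0<d\le1$ and $\delta\ge0$. If $\gamma$ satisfies the two marginal constraints in (2) and has cost at most $d-\delta$, then $\mathrm D(\mu,\nu)\le d-\delta/(1+\kappa)$.*

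*Proof.* Put $e=\delta/(1+\kappa)\le d$. The measure $\nu-\gamma_2$ has mass $\kappa d$. Hence $\gamma+\frac ed\,\mu\otimes(\nu-\gamma_2)$ has first marginal $(1-\kappa(d-e))\mu$ and second marginal at most $\nu$. Its cost is at most $d-\delta+\kappa e=d-e$. ∎

*Proof of Theorem 4.* **Step 1: properties of $\mathrm D$.** Let $(d,\gamma)$ be optimal for $(\mu,\nu)$. Then $\gamma+\mu\otimes(\nu-\gamma_2)$ couples $\mu$ and $\nu$ at cost at most $(1+\kappa)d$. So $W_2^2\le(1+\kappa)\mathrm D$.

Given $\mu',\nu'$, move the two coordinates of $\gamma$ by the Markov kernels of optimal couplings from $\mu$ to $\mu'$ and from $\nu$ to $\nu'$. The new plan has first marginal $(1-\kappa d)\mu'$ and second marginal at most $\nu'$. Since $|x-y|^2$ is $2$-Lipschitz in each variable, its cost is at most $d'=d+2W_2(\mu,\mu')+2W_2(\nu,\nu')$. If $d'\le1$, multiplying it by $(1-\kappa d')/(1-\kappa d)$ shows that $\mathrm D(\mu',\nu')\le d'$. If $d'>1$, this bound is trivial. Thus $\mathrm D$ is Lipschitz.

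**Step 2: unrolling the plan.** Let $d=\mathcal G(\mu)\ge\varepsilon$, with optimal plan $\gamma$, and put $\alpha=\kappa d$ and $\beta=1-\alpha$. Draw $(X,Y)\sim\gamma/\beta$, and then draw $X'$ from the conditional law of $\mu$ given $T=Y$. Because $\gamma_2\le T_\#\mu$, we have $T(X')=Y$ almost surely and $\beta\operatorname{Law}(X')\le\mu$.

Let $P$ be the conditional law of $X'$ given $X$. Since $X\sim\mu$, there is a probability measure $\zeta$ with $\mu=\alpha\zeta+\beta\mu P$. Iterating this identity expresses $\mu$ as a discounted occupation measure, as in Markov decision theory (Puterman, 1994). If $(X_j)_{j\ge0}$ is the Markov chain with initial law $\zeta$ and kernel $P$, then
$$\mu=\sum_{j\ge0}\alpha\beta^j\operatorname{Law}(X_j),\qquad\gamma=\sum_{j\ge0}\alpha\beta^{j+1}\operatorname{Law}\big(X_j,T(X_{j+1})\big).\tag{10}$$

Conversely, let $(\tilde X_j)$ be any random sequence in $\Omega$, and define $\tilde\mu,\tilde\gamma$ by the formulas (10). Then
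$$\tilde\gamma_1=\beta\tilde\mu,\qquad\tilde\gamma_2=T_\#\tilde\mu-\alpha\operatorname{Law}(T(\tilde X_0))\le T_\#\tilde\mu .$$
So every perturbation of the sequence preserves the marginal constraints.

**Step 3: descent.** Let $n=n_\varepsilon\ge1$, $A=A_\varepsilon\ge1$ and $E_j=X_j-T(X_{j+1})$. For $s\in[0,1]$, set $X_j^s=X_j$ for $j\ge n$, and
$$X_j^s=\Pi\big(T(X^s_{j+1})+(1-s)E_j\big),\qquad j=n-1,\dots,0.$$
Let $\mu^s,\gamma^s$ be the associated measures. For $j<n$,
$$|X_j^s-X_j|\le L|X_{j+1}^s-X_{j+1}|+s,\qquad|X_j^s-T(X^s_{j+1})|\le(1-s)|E_j| .$$
The first inequality gives $|X_j^s-X_j|\le As$ for all $j$, so $W_2(\mu^s,\mu)\le As$.

The terms $j\ge n$ contribute at most
$$\beta^{n+1}\le e^{-\kappa\varepsilon(n+1)}\le\varepsilon/2\le d/2$$
to the cost of $\gamma$, and they are unchanged in $\gamma^s$. The other terms are multiplied by at most $1-s$. Hence $\gamma^s$ has cost at most $(1-s)d+sd/2$. Lemma B.1 and $\kappa\le\frac12$ give
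$$\mathcal G(\mu^s)\le d-sd/3 .$$
Letting $s\to0$ proves $|\partial\mathcal G|(\mu)\ge d/(3A)$.

**Step 4: rates.** Let $\mu^+$ follow $\mu$ in the implicit scheme. Comparing it with $\mu^s$ for $s=\eta d/(3A^2)\le1$ gives
$$\mathcal G(\mu^+)\le d-\frac{sd}3+\frac{A^2s^2}{2\eta}=d-\frac{\eta d^2}{18A^2}.$$
Lemma A.1 yields the discrete bound, and continuity of $\mathcal G$ yields the bound for flows. ∎

### B.3 Self-Attention and Exact Divergences

*Proof of Proposition 5(i).* Let $d=\mathcal G(\mu)>0$, with optimal plan $\gamma$, and put $\beta=1-\kappa d$ and $\theta=1-L/\sqrt\beta>0$. For $s\in[0,1]$, let $\mu^s$ be the image of $\gamma/\beta$ under $x_s=(1-s)x+sy$. Then $W_2(\mu^s,\mu)\le s\sqrt{d/\beta}$.

In $\gamma$, replace $x$ by $x_s$, and move $y$ by the kernel of an optimal coupling from $F(\mu)$ to $F(\mu^s)$. The new plan has first marginal $\beta\mu^s$ and second marginal at most $F(\mu^s)$. By Minkowski's inequality, its cost is at most
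$$\big((1-s)\sqrt d+Ls\sqrt{d/\beta}\big)^2=d(1-s\theta)^2 .$$
Applying Lemma B.1 and letting $s\to0$ gives
$$|\partial\mathcal G|(\mu)\ge\frac{2\theta\sqrt{\beta d}}{1+\kappa}\ge(\sqrt{1-\kappa}-L)\sqrt d.\qquad∎$$

*Proof of Propositions 5(ii) and 7.* For $0\le\delta\le\frac14$ and $b=\min\{1,(L-1)/2\}$, let
$$G_\delta(x)=x+b(1-x)\big((x-\tfrac12)^2+\delta\big).$$
This is an $L$-Lipschitz map of $[0,1]$ into itself. On $I=[\frac14,\frac34]$ we have $G_\delta(x)\ge x$, with equality only if $\delta=0$ and $x=\frac12$. Let $\mathcal G_\delta$ be the objective built from $G_\delta$.

For Proposition 5(ii), let $\mathcal Q$ be the set of measures with mean in $I$, and let $\mathcal S$ consist of those with mean in $\partial I$. For Proposition 7, let $\mathcal Q=I^N$ and let $\mathcal S$ be its boundary. In both cases $\mathcal Q$ and $\mathcal S$ are compact, and $\mathcal Q\setminus\mathcal S$ is open.

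A zero of $\mathcal G_\delta$ has the same mean as its image. It follows that $\mathcal G_\delta>0$ on $\mathcal Q$ for $\delta>0$, and that $\mathcal G_0$ vanishes on $\mathcal Q$ exactly when all mass is at $\frac12$. In particular, $\min_{\mathcal S}\mathcal G_0>0=\min_{\mathcal Q}\mathcal G_0$. Since $\mathcal G_\delta\to\mathcal G_0$ uniformly, for small $\delta>0$ the positive minimum of $\mathcal G_\delta$ over $\mathcal Q$ is attained in $\mathcal Q\setminus\mathcal S$. It is therefore a local minimum. ∎

### B.4 Traps for the MMD

*Proof of Proposition 6.* Put $b=\max_{[0,2]}\varphi'$ and $c=\min_{[1/2,2]}\varphi'>0$. Choose an integer $n\ge32b/c$ and let $A=48b/c$. Let $U_i$ be the closed ball of radius $r$ about $a_i=(i/n)e_2$, and define
$$T(a_i+v)=a_i+\Big(1+\frac A{2r}|v|^2\Big)e_1,\qquad|v|\le r .$$
Take $r<1/(2n)$ so small that $U\cup T(U)$ has diameter at most $2$ and $bAnr/2\le c/16$. Extend $T$ by smooth cutoffs. First coordinates show that $\operatorname{dist}(U,T(U))\ge\frac12$.

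Let $\mu\in\mathcal K$ and $f=f_\mu$, so that $|\nabla f|\le2b$ on $U\cup T(U)$. For $y\in T(U_i)$,
$$-\partial_1f(y)=\int\varphi'(|y-w|)\frac{y_1-w_1}{|y-w|}\,\mathrm d(\mu-T_\#\mu)(w).$$
The measure $\mu$ contributes at least $c/4$. The part of $T_\#\mu$ on $T(U_i)$ contributes at most $2b/n\le c/16$ in absolute value. On the other sets $T(U_j)$, we have $|y_1-w_1|\le Ar/2$ and $|y-w|\ge1/n$, so together they contribute at most $bAnr/2\le c/16$ in absolute value. Hence $-\partial_1f(y)\ge c/8$.

For $x=a_i+v\in U_i$, formula (3) reads
$$\xi_\mu(x)=\nabla f(x)-\frac Ar\,\partial_1f(T(x))\,v .$$
Thus $|\xi_\mu(x)|\le V:=2b(1+A)$. When $|v|\ge r/2$,
$$\langle v,\xi_\mu(x)\rangle\ge\Big(\frac{Ac}{16}-2b\Big)|v|\ge\frac{br}2 .$$
Let $\eta\le\eta_0:=br/V^2$. If $|v|\ge r/2$, then $|v-\eta\xi_\mu(x)|^2\le|v|^2-\eta br+\eta^2V^2\le r^2$. If $|v|<r/2$, the step has length at most $\eta V\le r/2$. Every particle stays in its ball, so $\mathcal K$ is invariant. ∎

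### B.5 Optimality

*Proof of Theorem 8.* **Step 1: the network.** Identify the plane with $\mathbb C$ and center $\Omega$ at $0$. Let
$$\rho=\frac1{12(\ell+2)},\qquad g=N-m\ell\ge1,\qquad\delta=\sqrt{\varepsilon/g}.$$
Since $m(\ell+2)\le2N$, we have
$$\rho\ge\frac m{24N},\qquad\delta\le\omega,\qquad N\omega\le\frac\rho8.\tag{11}$$
Place $c_1<\dots<c_{\ell+2}$ on the real axis, symmetrically about $0$, with spacing $12\rho$. The discs of radius $6\rho$ about these points lie in $\Omega$. Let $U_j$ be the closed disc of radius $2\rho$ about $c_j$, and define
$$\begin{aligned}
T(c_1+x)&=c_2+\rho\,e^{\mathrm iL|x|/\rho}&&\text{on }U_1,\\
T(c_j+re^{\mathrm i\theta})&=c_{j+1}+re^{\mathrm iL\theta}&&\text{on }U_j,\quad2\le j\le\ell,\\
T(c_{\ell+2}+x)&=c_{\ell+2}+x+|x|+\delta&&\text{on }U_{\ell+2}.
\end{aligned}$$
Each formula is $L$-Lipschitz on its disc.

On $U_1,\dots,U_\ell$, the displacement $T(x)-x$ is within $4\rho$ of $12\rho$, and distinct discs are at least $8\rho$ apart. On $U_{\ell+2}$, the displacement lies in $[0,3\rho]$, and this disc is at least $20\rho$ away from $U_1,\dots,U_\ell$. For $x,x'$ in different discs, the displacements therefore differ by at most $|x-x'|$, so $|T(x)-T(x')|\le2|x-x'|$. Kirszbraun's theorem, followed by $\Pi$, extends $T$ to an $L$-Lipschitz map of $\Omega$ into itself.

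Let $\mathbf Z^0$ have $m$ particles at $c_1$, $m$ particles at $c_j+\rho$ for each $2\le j\le\ell$, and $g$ particles at $c_{\ell+2}$. Leaving out the particles in $U_1$ and the images in $U_{\ell+1}$ shows that $R(\mathbf Z^0)\le g\delta^2=\varepsilon$.

**Step 2: forced matchings.** Call a cloud *layered* if each particle lies in the same disc as in $\mathbf Z^0$. Consider a layered cloud with $R\le\omega^2$ and an optimal partial matching. Every matched pair is at distance at most $\omega$. So the $m$ particles in $U_1$ and the $m$ images in $U_{\ell+1}$ are unmatched, and all others must be matched. Consequently, for $j<\ell$ the images of the particles in $U_j$ are matched bijectively with the particles in $U_{j+1}$. The particles in $U_{\ell+2}$ are matched with their own images, in some order.

Write these last particles as $c_{\ell+2}+x_i$. Summing their $g$ matched differences and applying Cauchy–Schwarz gives
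$$g\delta+\sum_i|x_i|\le\sqrt{gR}.$$
Hence $R\ge\varepsilon$, and in particular $R(\mathbf Z^0)=\varepsilon$. Also $|x_i|\le N\omega\le\rho/8$.

The images of $U_1$ lie at distance $\rho$ from $c_2$, and the second formula for $T$ preserves the distance to the center. By induction, each particle $z\in U_j$ with $2\le j\le\ell$ satisfies
$$\big||z-c_j|-\rho\big|\le(j-1)\omega\le\rho/8.\tag{12}$$

Now take a path as in the theorem. Its endpoint has $R<\varepsilon$, so it is not layered. There is thus a first time $t^*$ at which a particle reaches the boundary of its disc. By the bounds above, this particle belongs to $U_1$.

**Step 3: winding.** On $[0,t^*]$, let $\Theta_1$ be the sum of $|z-c_1|/\rho$ over the particles in $U_1$. For $2\le j\le\ell$, let $\Theta_j$ be the sum of the arguments of $z-c_j$ over the particles in $U_j$. By (12), these arguments can be chosen continuously in time, starting from $0$.

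For $j<\ell$, the images of the particles in $U_j$ have arguments about $c_{j+1}$ that sum to $L\Theta_j$ modulo $2\pi$. By (12), the arguments within a matched pair differ by at most $\arcsin(8\omega/(7\rho))\le2\omega/\rho$ modulo $2\pi$. So $\Theta_{j+1}-L\Theta_j$ stays within $2m\omega/\rho\le\frac14$ of $2\pi\mathbb Z$, whichever matching is optimal. This difference is continuous and starts at $0$, so it stays in $[-\frac14,\frac14]$. As $L\ge2$,
$$\Theta_{j+1}-1\ge L(\Theta_j-1).$$
At time $t^*$ we have $\Theta_1\ge2$, and hence $\Theta_\ell\ge L^{\ell-1}$. Some particle in $U_\ell$ has therefore turned through an angle of at least $L^{\ell-1}/m$ while staying at radius at least $7\rho/8$. By (11), it has travelled at least
$$\frac{7\rho}{8m}L^{\ell-1}\ge\frac{L^{\ell-1}}{28N}.\qquad∎$$

*Proof of Corollary 9.* By (4), the flow satisfies $R(\mathbf Z_t)\le K\mathcal G'(\mathbf Z^0)\le\omega^2$, and its length on $[0,t]$ is at most $\sqrt{2t\varepsilon}$. If $R(\mathbf Z_t)<\varepsilon$, Theorem 8 gives $\sqrt{2t\varepsilon}\ge L^{\ell-1}/(28N)$, that is, $t\ge L^{2\ell-2}/(1568N^2\varepsilon)$. ∎
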